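# Upgrading Bottleneck Spanning Trees One Node at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network with link delays, a node can be upgraded at a given nonnegative cost, which multiplies the delays of its links by a fixed factor $x$, $0<x<1$. One seeks a cheapest set of upgrades after which some spanning tree has no link of delay above a given bound. Krumke, Noltemeier, Marathe and Ravi proved that this problem can be approximated within a factor of $2\ln n$ in polynomial time on networks with $n\ge 2$ nodes.

We give a simpler proof of their theorem. Our algorithm repeatedly upgrades the single node that lowers the weight of an auxiliary minimum spanning tree the most per unit of cost. The analysis needs no decomposition theorem and uses no outside result other than the correctness of Kruskal's algorithm. It also gives the better guarantee $2+\ln(\Delta-1)$ on networks of maximum degree $\Delta\ge 2$, for arbitrary nonnegative costs.

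## 1 Introduction

Faster equipment at one node of a communication network speeds up all the links at that node. Paik and Sahni [12] introduced a model of such upgrades. Krumke, Noltemeier, Marathe and Ravi [7] asked how cheaply one can upgrade a network so that its fast links connect all nodes, and their main theorem is a $2\ln n$ approximation for this problem.

The difficulty is that a link may become fast only after both of its endpoints have been upgraded. Upgrading one node need not then reduce the number of connected components. The algorithm of [7] therefore buys a whole star of nodes at a time. Its analysis contracts the current clusters, decomposes an optimal tree into claws, lifts the claws back to the network, and accounts separately for three kinds of nodes.

We measure progress differently. Each link is priced at what it would still cost to make it fast, and the potential is the price of a minimum spanning tree. An upgrade now gets credit for a link that it only half repairs, so the plain greedy rule for Set Cover can be applied to single nodes. Clusters, the search for a best star, the claw decomposition and the three kinds of nodes all disappear. In their place we sum one inequality over the edges of a rooted optimal tree.

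Section 2 states the problem and the results and discusses earlier work. Section 3 contains the algorithm and the complete proof.

## 2 Our Contributions

### 2.1 Problem Formulation

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and maximum degree $\Delta$. We are given delays $d(e)\ge 0$, node costs $\mathrm{cost}(v)\ge 0$, a factor $0<x<1$ and a bound $\delta$. We regard an edge as a set of two nodes, and write $\mathrm{cost}(S)=\sum_{v\in S}\mathrm{cost}(v)$ and $S+v=S\cup\{v\}$.

A set $S\subseteq V$ *activates* an edge $e$ if $x^{|S\cap e|}d(e)\le\delta$. Whether it does depends only on $S\cap e$, and an activated edge stays activated when $S$ grows. We call $S$ *valid* if it activates all edges of some spanning tree.

**Definition 2.1** ([7]) The upgrading Bottleneck Spanning Tree Problem (BSTP) asks for a valid set of minimum cost.

Edges that $V$ itself does not activate are useless and can be deleted. If this disconnects the graph, there is no valid set. We therefore assume that $V$ activates every edge.

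### 2.2 Summary of Results

An algorithm has *performance guarantee* $\beta$ if it always returns a valid set of at most $\beta$ times the minimum cost. We reprove the main theorem of [7].

**Theorem 2.2** BSTP on graphs with $n\ge2$ nodes has a polynomial time approximation algorithm with performance guarantee $2\ln n$.

Our proof passes through a stronger statement.

**Theorem 2.3** The same algorithm has performance guarantee $2+\ln(\Delta-1)$ on graphs of maximum degree $\Delta\ge2$.

This also improves the guarantee $4(2+\ln\Delta)$, which is obtained in [7] by a second algorithm and only for unit costs. Its leading term agrees with the $\ln n$ lower bound given in [7] under the assumption $\mathsf{NP}\not\subseteq\mathsf{DTIME}(n^{\log\log n})$.

### 2.3 Related Work

The proof in [7] adapts the method of Klein and Ravi [5] for node-weighted Steiner trees. Upgrading of spanning trees is studied further in [8]. In [9] the decomposition technique is extended to constrained forests with terminal set $K$, with guarantee $2\ln(\sqrt{\mathrm e}\,|K|/2)$. We do not treat that more general problem. Panigrahi [13] gives an $O(\log n)$ approximation for spanning trees in a general activation model. Recently, Koutsoutis, Lerner, Levin and Yu [6] found a simple LP rounding algorithm for node-weighted Steiner trees, whose logarithmic guarantee has a larger constant.

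Our proof draws on known ideas. The selection rule is that of Chvátal [4]. Measuring progress by the drop in the weight of a minimum spanning tree is Zelikovsky's relative greedy method [14]. Calinescu [3] uses a related greedy algorithm, which covers spanning tree edges by stars, for minimum power strong connectivity. Closest to our analysis is the work of Nutov, Kortsarz and Shalom [11]. They state in general form the integral estimate with which we finish, and use it to obtain the ratio $1+\ln(\Delta+1)$ for activation *edge cover*. Finally, cost shares like those of Lemma 3.2 are familiar from minimum cost spanning tree games [1, 2, 10], and we claim no novelty for that lemma.

What we add is the potential function for BSTP and the argument of Lemma 3.3, which shows that single nodes reduce it fast enough. We have not found this proof, or the guarantee of Theorem 2.3, in the literature.

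## 3 An Approximation Algorithm for BSTP

### Overview

Given a set $S$ of upgraded nodes, define the *price* of an edge $e$ by

$$w_S(e):=\min\{\mathrm{cost}(X): X\subseteq e\setminus S,\ \ S\cup X\text{ activates } e\}.$$

Let $M(S)$ be the weight of a minimum spanning tree of $G$ under $w_S$. Prices never increase when $S$ grows, and $M(V)=0$. The algorithm is given in Figure 1.

> **Greedy-BSTP**
>
> 1. Let $S$ be the set of nodes of cost zero.
> 2. While $M(S)>0$, add to $S$ a node $v\notin S$ maximizing $\dfrac{M(S)-M(S+v)}{\mathrm{cost}(v)}$.
> 3. Output $S$.

*Figure 1: The greedy algorithm.*

There are at most $n$ iterations, each with $O(n)$ minimum spanning tree computations. All nodes outside $S$ have positive cost, so an edge of price zero is activated by $S$. Hence the output is valid.

Fix an optimal set $V^*$ and a spanning tree $T^*$ that it activates, and let $\mathrm{OPT}:=\mathrm{cost}(V^*)$.

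**Theorem 3.1** The cost $\mathrm{Heu}$ of the output of Greedy-BSTP satisfies

$$\mathrm{Heu}\ \le\ \mathrm{OPT}\cdot\int_0^{\Delta}\frac{dt}{\max\{1,t-1\}}.$$

For the proof we divide $M(S)$ among the nodes, and then follow how the parts respond to the upgrade of a single node of $V^*$.

### Cost Shares

Root $T^*$ at any node $r$, and order $V$ so that parents precede their children. For $u\ne r$, let the *share* $y_S(u)$ be the least $t\ge0$ such that $u$ is joined to an earlier node by a path of $G$ whose edges all have price $w_S(e)\le t$. Like prices, shares never increase when $S$ grows.

**Lemma 3.2** For every $S\subseteq V$ we have $M(S)=\sum_{u\ne r}y_S(u)$.

**Proof:** For $t\ge0$, let $k(t)$ be the number of components of the graph $(V,\{e:w_S(e)\le t\})$. A node $u\neq r$ has $y_S(u)>t$ exactly when it is the first node of its component. So $k(t)-1$ shares exceed $t$. Kruskal's algorithm has $k(t)$ components after scanning the edges of price at most $t$, so it selects $k(t)-1$ edges of price greater than $t$. Both sides of the identity therefore equal $\int_0^\infty (k(t)-1)\,dt$. □

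### An Averaging Lemma

**Lemma 3.3** For every $S\subseteq V$,

$$\sum_{v\in V^*}\bigl(M(S)-M(S+v)\bigr)\ \ge\ M(S)-\mathrm{OPT}.$$

**Proof:** For each node $v$, put $S_v:=S\cup(V^*\cap\{v\})$ and $c^*(v):=\mathrm{cost}(V^*\cap\{v\})$. Let $u$ be a child of $v$ in $T^*$. Adding $V^*\cap\{u\}$ to $S_v$ activates the edge $uv$, and $v$ precedes $u$. Hence

$$y_{S_v}(u)\le w_{S_v}(uv)\le c^*(u).$$

No other share increases in passing from $S$ to $S_v$, so Lemma 3.2 gives

$$M(S)-M(S_v)\ \ge\sum_{u\text{ child of }v}\bigl(y_S(u)-c^*(u)\bigr).$$

Sum this over all $v\in V$. The left side vanishes for $v\notin V^*$, and equals $M(S)-M(S+v)$ for $v\in V^*$. On the right each $u\ne r$ occurs once, so by Lemma 3.2 the total is at least $M(S)-\mathrm{OPT}$. □

### A Potential Function Argument

**Proof of Theorem 3.1:** Each edge $e$ of $T^*$ has price at most $\mathrm{cost}(V^*\cap e)$, and each node lies on at most $\Delta$ edges. So the initial potential $M(S)$ is at most $\Delta\cdot\mathrm{OPT}$. If $\mathrm{OPT}=0$, the algorithm stops at once with cost zero. Otherwise scale the costs so that $\mathrm{OPT}=1$, which does not affect the choices made.

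Consider an iteration that adds $v$ to $S$. Put $z:=M(S)$, $z':=M(S+v)$ and $\rho:=(z-z')/\mathrm{cost}(v)$. By the choice of $v$,

$$M(S)-M(S+u)\le\rho\cdot\mathrm{cost}(u)\qquad\text{for all }u\in V, \tag{1}$$

the case $u\in S$ being trivial. Summing (1) over $V^*$ and using Lemma 3.3 gives $\rho\ge z-1$.

We also have $\rho\ge1$. Indeed, since $z>0$, a minimum spanning tree has an edge $e$ of positive price. Let $u\notin S$ be a node of a set $X$ attaining $w_S(e)$. Upgrading $u$ lowers the price of $e$, and hence the potential, by at least $\mathrm{cost}(u)>0$. So $\rho\ge1$ by (1).

The two bounds on $\rho$ give

$$\mathrm{cost}(v)=\frac{z-z'}{\rho}\ \le\ \frac{z-z'}{\max\{1,z-1\}}\ \le\ \int_{z'}^{z}\frac{dt}{\max\{1,t-1\}}.$$

The intervals $(z',z]$ of the different iterations are disjoint and lie in $[0,\Delta]$, and Step 1 costs nothing. Summing over the iterations proves the theorem. □

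**Proof of Theorems 2.2 and 2.3:** For $\Delta\ge2$ the integral in Theorem 3.1 equals $2+\ln(\Delta-1)$, which is Theorem 2.3.

If $n=2$, then $\Delta=1$ and the integral equals $1<2\ln2$. If $n\ge3$, then $2\le\Delta\le n-1$, and

$$2+\ln(\Delta-1)\ <\ \ln\bigl(8(n-2)\bigr)\ \le\ 2\ln n,$$

because $2<\ln 8$ and $n^2-8(n-2)=(n-4)^2\ge0$. This proves Theorem 2.2. □
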